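# How Many Pursuers Help When Only the Nearest One Counts? Risk-Sensitive Tracking of a Brownian Evader

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ noiseless single integrators that track a standard Brownian motion in $\mathbb R^d$, with perfect and shared information. The team pays the squared distance from the evader to the *nearest* pursuer, plus the control energy of *all* pursuers. The criterion is the long-run exponential cost with risk-aversion parameter $0\le\theta<1$. Let $N=\min(n,1/\theta)$. On the line, the optimal cost is of order $N^{-1/2}$. In the plane, it is asymptotic to $\kappa/\sqrt{\ln N}$ as $N\to\infty$, with $\kappa^2=40\pi/(9\sqrt3)$, although no rigid formation does better than a single risk-neutral pursuer. For $d\ge3$ the cost stays bounded away from zero. For $d\ge22$ and $\theta=0$, a single pursuer is exactly optimal among teams of every size.

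## 1. INTRODUCTION

The designer of a robotic network can often choose how many vehicles to deploy, and needs to know what an additional vehicle buys. Le Ny and Feron [1] studied this question for a team tracking a randomly moving evader under a risk-sensitive quadratic criterion. With perfect measurements and noiseless pursuers, they found that the cost per agent does not depend on the size of the team.

In their model every pursuer is charged for its own distance to the evader. In many tracking tasks, however, it is enough that *some* vehicle be close. A team can then spread out, and let the evader pass from one member to the next. But every member has to keep up with the evader, and this takes energy. It is not clear in advance which effect wins.

The nearest-agent distance is the usual objective of quantization [3, 4] and of coverage control [5], where the target is described by a given distribution. Scaling laws in the number of vehicles are known for dynamic routing with independent requests [6], and independent requests are also the setting of the stochastic $k$-server problem [7]. Capture by a group of uncontrolled random walkers is studied in [8], and the effect of swarm density on tracking is examined by simulation in [9]. The nearest-pursuer objective also appears in the game of [10], where it is replaced by a smooth weighted sum. We know of no earlier determination of the optimal cost, as a function of the team size, for a diffusing target and quadratic control energy.

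In this work we determine the order of this cost in every dimension for the basic example of [1], and its exact asymptotics in the plane. A rough count shows why the dimension matters. Keeping a spare pursuer within distance $L$ of the evader takes power of order $L^{-2}$, and this pursuer is useful for a fraction of the time of order $L^{-d}$. The plane is therefore the borderline case. There the team gains by sending a density wave after the evader, while the individual pursuers hardly move.

Our lower bounds combine the logarithmic transformation of stochastic control [11], the weak-coupling behavior of Schrödinger operators [12], and Fejes Tóth's hexagon theorem [3]. The planar strategy uses the description of transport by a continuity equation and a kinetic energy, as in [13].

Section 2 gives the model. Section 3 states the main theorem and proves the inequality behind most of the lower bounds. Section 4 treats the line, the dimensions $d\ge3$, and the plane, in this order.

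## 2. Basic Model

The evader is a standard Brownian motion $w$ in $\mathbb R^d$ with $w_0=0$. The pursuers obey
$$\dot p_i=u_i,\qquad p_i(0)=0,\qquad i=1,\dots,n,$$
and $x_i=p_i-w$ are the relative positions. A *strategy* is a control $(u_1,\dots,u_n)$ that is progressively measurable with respect to the filtration of $w$ and almost surely locally square integrable. Its cost up to time $T$ is
$$\mathcal C_T=\int_0^T\Big(\min_i|x_i|^2+\sum_i|u_i|^2\Big)dt .$$
For $\theta>0$ put $\mathcal R_\theta(X)=\frac2\theta\ln\mathbb E e^{\theta X/2}$, and let $\mathcal R_0=\mathbb E$. We study
$$J(\theta,n)=\inf_u\ \limsup_{T\to\infty}\frac1T\mathcal R_\theta(\mathcal C_T),\qquad N=\min(n,1/\theta),$$
where $N=n$ if $\theta=0$. Unneeded pursuers can rest at no cost, so $J$ is nonincreasing in $n$.

### 2.1 Basic Example: One Pursuer

For $n=1$ this is the LEQG problem of [1, 2]. For $\theta<1$ the feedback $u=-x/\sqrt{1-\theta}$ gives
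$$J(\theta,n)\le d/\sqrt{1-\theta}.\tag{1}$$
We will also need a pursuer that never lets the evader get far away.

**Lemma 2.1.** *Let $d=n=1$, $0\le\vartheta<1$ and $L>0$. There is a strategy with $|x|<L$ at all times and*
$$\mathcal R_\vartheta\Big(\int_0^Tu^2dt\Big)\le\frac{\pi^2T}{4(1-\vartheta)L^2}.$$

*Proof.* Take $V(x)=-\frac2{1-\vartheta}\ln\cos\frac{\pi x}{2L}\ge0$ and $u=-V'(x)/2$. Then
$$u^2+uV'+\tfrac12V''+\tfrac\vartheta4V'^2=\gamma:=\frac{\pi^2}{4(1-\vartheta)L^2}.$$
Put $Z_t=\int_0^tu^2+V(x_t)-\gamma t$. Up to the exit time of $x$ from $(-L,L)$, the process $e^{\vartheta Z/2}$ is a positive local martingale. If $\vartheta=0$, then $Z$ itself is a local martingale, bounded below on bounded intervals. In both cases $V(x_t)$ cannot blow up, so there is no exit, and the supermartingale inequality gives the bound. ∎

## 3. Risk-Sensitive Tracking by the Nearest Pursuer

Let $c_H=5/(18\sqrt3)$ be the second moment of a regular hexagon of unit area about its center, and put
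$$\kappa=4\sqrt{\pi c_H}=\sqrt{\frac{40\pi}{9\sqrt3}}\approx2.839.$$

**Theorem 3.1.** *If $\theta>1$, then $J(\theta,n)=\infty$ for all $d$ and $n$. For $0\le\theta<1$ the following hold.*

1. *If $d=1$ and $N\ge2$, then $\dfrac1{\sqrt{3N}}\le J(\theta,n)\le\dfrac{4\pi}{\sqrt{3N}}$.*
2. *If $d=2$, then $J(\theta,n)\sqrt{\ln N}\to\kappa$ along any sequence of pairs $(\theta,n)$ with $N\to\infty$.*
3. *If $d\ge3$, then $2\sqrt{d-2}\le J(\theta,n)\le d/\sqrt{1-\theta}$ for all $n$.*
4. *If $d\ge22$, then $J(0,n)=J(0,1)=d$ for all $n$.*

For example, no risk-neutral team in three-dimensional space saves more than a third of the cost of one pursuer.

*Remark.* In [1] the control energy is averaged over the team. If $\sum|u_i|^2$ is replaced by $\frac1n\sum|u_i|^2$, Brownian scaling turns the optimal cost into $n^{-1/2}J(\theta/n,n)$. For fixed $\theta\ge0$, this is of order $n^{-1}$, $(n\ln n)^{-1/2}$ and $n^{-1/2}$ for $d=1$, $d=2$ and $d\ge3$ respectively. The critical risk parameter becomes $n$.

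For the lower bounds, we give the evader a drift. Fix $k\ge0$. Let $b=0$ if $N=n$, and otherwise let $b$ be a vector of length $k$. With $|b|^2/\theta$ read as $0$ when $b=0$, we have
$$n(k^2-|b|^2)+|b|^2/\theta=Nk^2.\tag{2}$$
Let $\tilde{\mathbb P}$ be the law under which $w$ has drift $b$ on $[0,T]$. Write
$$\langle X\rangle=\frac1T\tilde{\mathbb E}\int_0^TX_t\,dt,\qquad D=\Big\langle\min_i|x_i|^2\Big\rangle,\qquad U=\Big\langle\sum_i|u_i|^2\Big\rangle.$$
The relative entropy of $\tilde{\mathbb P}$ is $|b|^2T/2$, so the Gibbs variational inequality gives
$$\mathcal R_\theta(\mathcal C_T)/T\ge D+U-|b|^2/\theta.\tag{3}$$
We may assume that the left side is finite. The next lemma is a Hardy inequality for controlled paths.

**Lemma 3.2.** *Let $g\ge0$ be continuous with compact support. Suppose that some positive $C^2$ function $h$ satisfies $-\Delta h+k^2h\ge gh$. Then for every $\epsilon\in(0,1)$ and every strategy,*
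$$U\ge(1-\epsilon)\Big\langle\sum_ig(x_i)\Big\rangle-n(k^2-|b|^2)-O(1/T).$$
*In particular, if $g=(\lambda-|x|^2)_+$, then $J(\theta,n)\ge\lambda-Nk^2$.*

*Proof.* Put $H=e^{b\cdot x}h$. Then
$$-\Delta H+2b\cdot\nabla H=e^{b\cdot x}(|b|^2h-\Delta h)\ge(g-k^2+|b|^2)H.$$
Choose $\delta>0$ with $H/(H+\delta)\ge1-\epsilon$ on the support of $g$, and let $V=-2\ln(H+\delta)$. For every $u\in\mathbb R^d$,
$$|u|^2+(u-b)\cdot\nabla V+\tfrac12\Delta V\ \ge\ \frac{-\Delta H+2b\cdot\nabla H}{H+\delta}\ \ge\ (1-\epsilon)g-(k^2-|b|^2).$$
Apply Itô's formula to $V(x_i)$ under $\tilde{\mathbb P}$, stopped on leaving a large ball. Use that $V$ is bounded above, let the ball grow, and sum over $i$. This proves the first claim.

For $g=(\lambda-|x|^2)_+$ we have $\min_i|x_i|^2+\sum_ig(x_i)\ge\lambda$. The second claim follows from (2) and (3) on letting $\epsilon\to0$. ∎

Taking $h=1$ and $\lambda=k^2$ gives $J\ge k^2(1-N)$ for every $k$. If $\theta>1$ then $N<1$, so $J=\infty$. This is the first assertion of Theorem 3.1.

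## 4. Performance Analysis

### 4.1 The Line

Let $g=(\lambda-x^2)_+$, $k=\frac23\lambda^{3/2}$ and $h=\frac1{2k}e^{-k|\cdot|}*g$. Then $h\le\frac1{2k}\int g=1$, so $-h''+k^2h=g\ge gh$. Lemma 3.2 gives $J\ge\lambda-\frac49N\lambda^3$. For $\lambda^2=3/(4N)$ this equals $1/\sqrt{3N}$.

For the upper bound, use $m=\lfloor N/2\rfloor$ pursuers, arranged as a comb. The center of the comb follows Lemma 2.1 with $\vartheta=m\theta$. During the first unit of time, the pursuers move linearly to the offsets $(2i-1-m)L/m$, $1\le i\le m$, which sum to zero. From then on $\min_i|x_i|\le L/m$, and the power spent is $m$ times that of the center. Since $\mathcal R_\theta(mX)=m\mathcal R_{m\theta}(X)$,
$$J\le\inf_{L>0}\Big(\frac{L^2}{m^2}+\frac{m\pi^2}{4(1-m\theta)L^2}\Big)=\frac\pi{\sqrt{m(1-m\theta)}}.$$
Finally, $N/4\le m\le N/2$ and $\theta\le1/N$ give $m(1-m\theta)\ge3N/16$. This proves part 1.

### 4.2 Three or More Dimensions

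Let $h$ be the Newtonian potential of $g=(\lambda-|x|^2)_+$, so that $-\Delta h=g$. It is radial and decreasing, and
$$h(0)=\frac1{d-2}\int_0^{\sqrt\lambda}r(\lambda-r^2)\,dr=\frac{\lambda^2}{4(d-2)}.$$
For $\lambda=2\sqrt{d-2}$ we have $h\le1$, so Lemma 3.2 applies with $k=0$. Together with (1), this proves part 3. Part 4 follows from (1) and the next proposition.

**Proposition 4.1.** *If $d\ge22$, then $J(0,n)\ge d$ for every $n$.*

*Proof.* Let $g(x)=4\ln(16+|x|^2)$, $f(x)=|x|^2-g(x)$, and
$$V(x_1,\dots,x_n)=-5\ln\sum_ie^{-f(x_i)/5}+\sum_ig(x_i).$$
Write $\mathcal D=\sum_i\nabla_i$. We claim that
$$\mathcal H:=\min_i|x_i|^2+\tfrac12\,\mathcal D\cdot\mathcal DV-\tfrac14\sum_i|\nabla_iV|^2\ \ge\ d.\tag{4}$$

Put $s_i=|x_i|^2$, and number the pursuers so that $s_1$ is smallest. Let $\omega_i$ be the probability weights proportional to $e^{-f(x_i)/5}$. A subscript $i$ on $f$ or $g$ denotes evaluation at $x_i$. We have $\nabla_iV=2\omega_ix_i+(1-\omega_i)\nabla g_i$, and hence
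$$|\nabla_iV|^2=4\omega_is_i+(1-\omega_i)|\nabla g_i|^2-\omega_i(1-\omega_i)|\nabla f_i|^2.$$
We also have
$$\mathcal D\cdot\mathcal DV=2d+\sum_i(1-\omega_i)\Delta g_i-\tfrac15\operatorname{Var}_\omega(\nabla f),$$
$$\operatorname{Var}_\omega(\nabla f)=\tfrac12\sum_{i\ne j}\omega_i\omega_j|\nabla f_i-\nabla f_j|^2\le2\sum_i\omega_i(1-\omega_i)|\nabla f_i|^2.$$
Therefore
$$\mathcal H-d\ge\sum_i\Big[(1-\omega_i)\big(\tfrac12\Delta g_i-\tfrac14|\nabla g_i|^2\big)+\tfrac1{20}\omega_i(1-\omega_i)|\nabla f_i|^2-\omega_i(s_i-s_1)\Big].$$

Direct computation gives
$$\tfrac12\Delta g_i-\tfrac14|\nabla g_i|^2\ge\frac{4d-24}{16+s_i}\ge\frac{64}{16+s_i},\qquad|\nabla f_i|^2\ge4(s_i-8).$$
In the term $i=1$, discard the part containing $|\nabla f_1|^2$, and share the rest among the other terms using $1-\omega_1=\sum_{i>1}\omega_i$. With $t_i=s_i-s_1\ge0$, the term of index $i>1$ is then at least
$$\frac{64}{16+s_i}+\frac{\omega_i(1-\omega_i)}5(s_i-8)-\omega_it_i\ \ge\ \frac{16}{\sqrt5}\sqrt{\omega_i(1-\omega_i)}-\omega_i\Big(t_i+\frac{24}5\Big),$$
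by the inequality of arithmetic and geometric means.

As a function of $|x|^2$, $f$ has slope at least $3/4$. So $(1-\omega_i)/\omega_i\ge\omega_1/\omega_i\ge e^{3t_i/20}$. The last display is then nonnegative, because
$$\max_{t\ge0}\Big(t+\frac{24}5\Big)e^{-3t/40}=\frac{40}3e^{-16/25}<7.1<\frac{16}{\sqrt5}.$$
This proves (4).

Now take a strategy with $\mathbb E\,\mathcal C_T=O(T)$. Then $\mathbb E|x_i(T)|^2=O(T^2)$. The gradient of $V$ has linear growth, so Itô's formula and (4) give
$$\mathbb E\,\mathcal C_T\ge dT+V(0)-\mathbb EV(x(T)).$$
Here $V\le\min_i|x_i|^2+\sum_ig(x_i)$. The expectation of the sum is $O(\ln T)$, and that of the minimum is bounded along some sequence $T\to\infty$. The proposition follows. ∎

### 4.3 The Plane

#### 4.3.1 Rigid formations

The comb of Section 4.1 has no useful planar analogue.

**Proposition 4.2.** *Let $d=2$. Suppose that $p_i=p+c_i$ for all $i$ after some fixed time, where $c_1,\dots,c_n$ are fixed vectors. Then the long-run cost is at least $2$ for every $\theta\ge0$. This is the cost of one risk-neutral pursuer.*

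*Proof.* By Jensen's inequality we may take $\theta=0$. With $x=p-w$ and $u=\dot p$, the running cost is $W(x)+n|u|^2$, where $W(x)=\min_i|x+c_i|^2$. Let $\lambda$ and $h>0$ be the lowest eigenvalue and the ground state of $-n\Delta+W$.

The set $\{W<r^2\}$ has area at most $n\pi r^2$. By symmetric rearrangement [14], $\lambda$ is at least the lowest eigenvalue of $-n\Delta+|x|^2/n$, which is $2$. For $V=-2n\ln(h+\delta)$,
$$W+n|u|^2+u\cdot\nabla V+\tfrac12\Delta V\ge\lambda-(\lambda-W)_+\frac\delta{h+\delta}.$$
The last term tends to zero uniformly as $\delta\to0$. Since $V$ is bounded, Itô's formula concludes the proof. ∎

#### 4.3.2 The lower bound

We use Fejes Tóth's theorem [3]: for a square $Q$ and any set $X$ of $m$ points in the plane,
$$\int_Q\operatorname{dist}(y,X)^2dy\ge c_H|Q|^2/m.\tag{5}$$
Pieces of the hexagonal lattice attain this bound up to a factor $1+o(1)$ as $m\to\infty$.

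**Proposition 4.3.** *For $d=2$, $\liminf_{N\to\infty}J(\theta,n)\sqrt{\ln N}\ge\kappa$.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Choose finitely many disjoint closed squares $Q_j$ and numbers $c_j>0$ such that the density of $\mathcal N(0,\epsilon I)$ is strictly larger than $c_j$ on $Q_j$, and $1-\epsilon\le\sum c_j|Q_j|<1$. For small $\ell>0$, the $\ell$-neighborhoods of the squares are disjoint. For such $\ell$, small enough, there is a compactly supported Lipschitz function $g\ge0$ with $\int g\le1$ and $g\ge c_j$ on the $j$-th neighborhood.

Let $X=\{x_1,\dots,x_n\}$ have $m_j$ points in the $j$-th neighborhood. Adjoin to these points a fixed finite $\ell$-net of $Q_j$. On $Q_j$, the distance to the resulting set is at most the distance to $X$. So (5) gives, for every $\lambda>0$,
$$\int_{Q_j}\operatorname{dist}(y,X)^2dy+\lambda m_j\ge2|Q_j|\sqrt{c_H\lambda}-C_\epsilon\lambda.$$
If $Z\sim\mathcal N(\epsilon b,\epsilon I)$ and $|b|$ is small enough, summing with the weights $c_j$ gives
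$$\mathbb E\operatorname{dist}(Z,X)^2+\lambda\sum_ig(x_i)\ge\Lambda:=2(1-\epsilon)\sqrt{c_H\lambda}-C'_\epsilon\lambda.\tag{6}$$

Take $k^2=1/(N\ln N)$. Let $h$ be the convolution of $g$ with the Green function $\frac1{2\pi}K_0(k|x|)$ of $-\Delta+k^2$. Since $K_0(r)\le\ln_+(1/r)+C$, we have $h\le\frac1{2\pi}\ln\frac1k+C_\epsilon''$. Let $\lambda$ be the reciprocal of this bound. Then $\lambda\sim4\pi/\ln N$, and Lemma 3.2 applies to $\lambda g$.

Under $\tilde{\mathbb P}$, apply (6) conditionally on the past, with $X=\{x_i(t)\}$ and $Z=w_{t+\epsilon}-w_t$. We have
$$\operatorname{dist}(Z,X)\le\min_i|x_i(t+\epsilon)|+\Big(\epsilon\int_t^{t+\epsilon}\sum_i|u_i|^2\Big)^{1/2}.$$
Square this, use $(\alpha+\beta)^2\le(1+\epsilon)\alpha^2+(1+1/\epsilon)\beta^2$, and average over $t\in[0,T-\epsilon]$. We get
$$(1+\epsilon)D+2\epsilon U+\lambda\Big\langle\sum_ig(x_i)\Big\rangle\ge\Lambda-O(1/T).$$
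Lemma 3.2 bounds the third term, and yields
$$D+U\ge\frac\Lambda{1+4\epsilon}-n(k^2-|b|^2)-O(1/T).$$
By (2) and (3), $J\ge\Lambda/(1+4\epsilon)-1/\ln N$. Let $N\to\infty$, and then $\epsilon\to0$. ∎

#### 4.3.3 A density wave

The matching strategy is built in three steps. We first move a fluid, then replace it by finitely many pursuers, and finally control the exponential moment.

Fix $\eta\in(0,1/8)$. Below, $C$ and $c$ are absolute positive constants, and $C_\eta,c_\eta$ may depend on $\eta$. The integer $Y$ is large depending on $\eta$, and $o(1)$ refers to $Y\to\infty$. Norms $\|\cdot\|_p$ are taken in probability. Set
$$s_0=Y^{20},\qquad S=s_0e^Y,\qquad a(s)=\ln(S/s).$$
Let $\varphi$ be a smooth radial probability density supported in $\{|x|\le\eta\}$, with $\varphi\le C\eta^{-2}$. Put $\varphi_s(x)=s^{-1}\varphi(x/\sqrt s)$. Extend $w$ to negative times as a two-sided Brownian motion, and define
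$$m_t(x)=\chi(x-z_t)+q_t(x),\qquad q_t(x)=\int_{s_0}^Sa(s)\,\varphi_s(x-w_{t-s})\,ds,$$
where $\chi(x)=(1+|x|^2/S)^{-3}$ and $z_t=\frac1S\int_0^Sw_{t-s}\,ds$.

The density $m_t$ is a broad background plus a trail that spreads and fades with age. Its total mass $M$ is a constant between $S$ and $3S$, and
$$\mathbb E\int|x-z_t|^2m_t\,dx\le CS^2,\qquad\mathbb E|\dot z_t|^2=2/S.\tag{7}$$

**Lemma 4.4.** *There is a velocity field $v_t$, determined by $w$ on $[t-S,t]$, whose flow is globally defined and carries $m_0$ to $m_t$. For every $t$:*

- *(a) $\mathbb E\int|v_t|^2m_t\,dx\le(1+C\eta^{1/4})Y$.*
- *(b) With probability at least $1-e^{-c_\eta Y}$, we have $m_t\ge(1-2\eta)Y^2/4\pi$ throughout the disc of radius $2Y^5$ about $w_t$.*
- *(c) $\|\sup_x|v_t(x)|\,\|_2\le C_\eta Y^{-9}$.*

*Proof.* **The field.** Let $\psi_s(x)=\frac x{2s}\varphi_s(x)$, so that $\partial_s\varphi_s=-\operatorname{div}\psi_s$. Let $\alpha$ be the signed measure $Y\delta_{s_0}-ds/s$ on $[s_0,S]$. Write $y=x-w_t$ and $B_s=w_{t-s}-w_t$. The process $B$ is a standard Brownian motion in the variable $s$.

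Changing variables from $s$ to $t-s$ and differentiating gives
$$\partial_tq_t=-\operatorname{div}\int a(s)\psi_s(y-B_s)\,ds+\int\varphi_s(y-B_s)\,\alpha(ds).$$
The right side vanishes when $B$ is replaced by $0$, since a constant path gives a constant $q$. Subtracting this identity, we obtain $\partial_tq_t=-\operatorname{div}(j_1+j_2+j_3)$, where
$$j_1=-\int a(s)\psi_s(y)\,ds,\qquad j_2=\int a(s)\psi_s(y-B_s)\,ds,$$
$$j_3=\int B_s\int_0^1\varphi_s(y-\lambda B_s)\,d\lambda\ \alpha(ds).$$
Define
$$v_t=\frac{\dot z_t\,\chi(x-z_t)+j_1+j_2+j_3}{m_t}.$$
Then $\partial_tm+\operatorname{div}(mv)=0$. The field and its spatial derivatives are continuous in $(t,x)$. It equals $\dot z_t$ when $|y|>\Omega+\sqrt S$, where $\Omega=\sup_{s\le S}|B_s|$. So the flow exists globally and transports $m$.

**The fluxes.** Fix $y$, and put
$$r=|y|,\qquad\sigma=\max(s_0,r^2),\qquad A=\ln_+(S/\sigma),$$
$$\Gamma=\sigma^{-1/2}e^{-cr^2/S},\qquad\Gamma_0=s_0^{-1/2}e^{-cr^2/s_0}.$$
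We have $a(s)\le A+\ln_+(\sigma/s)$, and $\sigma\le r^2+s$ for $s\ge s_0$. Rescaling $s$ by $\sigma$ then shows that, for fixed $p>1$, $\nu\ge0$ and $c'>0$,
$$\int_{s_0}^Sa(s)^\nu s^{-p}e^{-c'r^2/s}ds\le C_{p,\nu,c'}(1+A)^\nu\sigma^{1-p}e^{-c'r^2/2S}.\tag{8}$$

Only values $s\ge\sigma$ contribute to $j_1$, and $\int_0^\infty|\psi_s(y)|\,ds=1/(2\pi r)$. Also $|\psi_s|\le C_\eta s^{-3/2}$. Hence
$$|j_1|\le\frac A{2\pi r},\qquad|j_1|\le C_\eta Ys_0^{-1/2}.\tag{9}$$

Next, $|j_2|\le\frac\eta2\int f_s\,ds$, where $f_s=a(s)s^{-1/2}\varphi_s(y-B_s)$. For $s'>s$, the conditional mean of $\varphi_{s'}(y-B_{s'})$ given $B$ up to time $s$ is at most
$$C\min\Big(\frac1{s'-s},\frac1{\eta^2s'}\Big)\le\frac C{\eta\sqrt{s'(s'-s)}}.$$
So the conditional mean of $\int_s^Sf_{s'}\,ds'$ is at most $\beta(s)=C\eta^{-1}a(s)s^{-1/2}$, which decreases in $s$. Ordering the four time variables and conditioning successively, as in Kac's moment formula, gives
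$$\mathbb E\Big(\int f_s\,ds\Big)^4\le24\int\beta(s)^3\,\mathbb Ef_s\,ds.$$
Since $\mathbb E\varphi_s(y-B_s)\le Cs^{-1}e^{-r^2/4s}$, estimate (8) yields
$$\|j_2\|_4\le C\eta^{1/4}(1+A)\Gamma.\tag{10}$$

The integrand of $j_3$ is bounded by $C_\eta s^{-1}|B_s|\mathbf 1\{|B_s|\ge r-\sqrt s\}$, whose $L^4$ norm is at most $C_\eta s^{-1/2}e^{-cr^2/s}$. For the continuous part of $\alpha$ we use (8). For the atom we use $Y\le(1+A)(1+\ln(\sigma/s_0))$. Decreasing $c$ if necessary, we get
$$\|j_3\|_4\le C_\eta\big(\Gamma+(1+A)\Gamma_0\big).\tag{11}$$

**The density.** Suppose that $A>0$, and let
$$F=\int_\sigma^Sa(s)\varphi_s(y-B_s)\,ds\le q_t(w_t+y).$$
Since $\mathbb E\varphi_s(y-B_s)\ge\frac1{2\pi s}(1-\eta^2-r^2/s)$, we have
$$\mathbb EF\ge\frac{(1-\eta^2)A^2-2A}{4\pi}.$$
Shifting $B$ by a Cameron–Martin path $\xi$ changes $F$ by at most
$$C_\eta A\int_\sigma^Ss^{-3/2}|\xi_s|\,ds\le C_\eta A^{3/2}\Big(\int|\xi_s|^2s^{-2}ds\Big)^{1/2}\le2C_\eta A^{3/2}\|\dot\xi\|_{L^2},$$
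by the Cauchy–Schwarz and Hardy inequalities. A Wiener functional that is $L$-Lipschitz in this sense falls $\ell$ below its mean with probability at most $e^{-\ell^2/2L^2}$ [15]. So there is $A_\eta$ such that
$$\mathbb P\big(F<(1-\eta)A^2/4\pi\big)\le e^{-c_\eta A}\qquad\text{whenever }A\ge A_\eta.\tag{12}$$

At $y=0$ we have $A=Y$. Since $|\nabla q_t|\le C_\eta Ys_0^{-1/2}=C_\eta Y^{-9}$, (12) implies (b).

On the exceptional event in (12), and when $A<A_\eta$, we use the background instead. It satisfies $\|1/\chi(w_t+y-z_t)\|_4\le C(1+r^2/S)^3$. Thus for all $y$,
$$\|1/m_t(w_t+y)\|_2\le\frac{4\pi(1+2\eta)}{(1+A)^2}+C_\eta\frac{(1+r^2/S)^3}{(1+A)^4}.\tag{13}$$

**The energy.** Use $\mathbb E(|j|^2/m)\le\|j\|_4^2\,\|1/m\|_2$ and integrate over $y$. On the annulus $s_0\le r^2\le S$ we have $dy/r^2=\pi\,|dA|$, with $A$ running over $[0,Y]$. The disc $r^2\le s_0$ and the region $r^2\ge S$ contribute at most $C_\eta$. Estimates (9)–(11) and (13) give
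$$\mathbb E\int\frac{|j_1|^2}m\le(1+2\eta)Y+C_\eta,\qquad\mathbb E\int\frac{|j_2|^2}m\le C\eta^{1/2}Y+C_\eta,\qquad\mathbb E\int\frac{|j_3|^2}m\le C_\eta.$$
The background flux contributes at most $\mathbb E|\dot z_t|^2\int\chi=\pi$. The triangle inequality gives (a).

For (c), both $|j_1|$ and $|j_2|$ are everywhere at most $C_\eta Ys_0^{-1/2}$. Also $\sup_x|j_3|\le C_\eta\int s^{-1}|B_s|\,|\alpha|(ds)$, whose $L^4$ norm obeys the same bound. On the supports of these three fluxes, $1/m_t\le C(1+\Omega^2/S)^3$, which is bounded in $L^4$. The background flux contributes at most $|\dot z_t|$. ∎

#### 4.3.4 From the fluid to a team

A density $\rho$ near the evader should cost $c_H/\rho$ in distance and $4\pi\rho/Y$ in power. We balance the two by setting
$$\rho=\Big\lfloor\sqrt{c_HY/4\pi}\Big\rfloor,\qquad n_1=\Big\lceil(1+4\eta)\frac{4\pi\rho M}{Y^2}\Big\rceil\le CSY^{-3/2},\qquad T_0=SY^2.$$

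**Lemma 4.5.** *There are absolutely continuous processes $\xi_1,\dots,\xi_{n_1}$ on $[0,T_0]$, adapted to $(w_t)_{t\ge0}$ and with deterministic initial values, such that*
$$\mathbb E\Big[\int_0^{T_0}\Big(\delta_t+\sum_i|\dot\xi_i|^2\Big)dt+\frac4{\eta S}\sum_i\sup_{t\le T_0}|\xi_i|^2\Big]\le\gamma T_0.\tag{14}$$
*Here $\delta_t=\min\{2Y,\ \min_i|\xi_i(t)-w_t|^2\}$ and $\gamma=(1+C\eta^{1/4})\kappa/\sqrt Y$.*

*Proof.* Draw markers $y_1(0),\dots,y_{n_1}(0)$ independently with density $m_0/M$, and let them follow the flow of $v$. Given $w$, their positions at time $t$ are independent with density $m_t/M$. By Lemma 4.4(a),
$$\mathbb E\sum_i|\dot y_i|^2\le(1+C\eta^{1/4})\,4\pi\rho/Y.\tag{15}$$

We now arrange the markers near the evader in a nearly hexagonal pattern. Fix $\rho$ points in the unit square whose mean squared distance from a uniform point of the square is $(1+o(1))c_H/\rho$. Divide time into periods of length $Y^8$. At the start $t_k$ of a period, cut the square $Q$ of side $2Y^5$ centered at $w_{t_k}$ into unit cells. Call the period *good* if every cell contains at least $\rho$ markers at time $t_k$.

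On the event in Lemma 4.4(b), the number of markers in each cell is conditionally binomial with mean at least $(1+\eta)\rho$. By Chernoff's bound, a period fails to be good with probability at most $e^{-c_\eta Y}+4Y^{10}e^{-c_\eta\rho}=o(Y^{-2})$.

In a good period, select $\rho$ markers in each cell. Let $e_i$ be offsets that carry them, at time $t_k$, onto the copy of the pattern in their cell. Then $|e_i|\le\sqrt2$. For all other markers, and in bad periods, put $e_i=0$. Set
$$\xi_i(t)=y_i(t)+\ell(t)e_i,$$
where $\ell$ rises linearly from $0$ to $1$ in the first $Y^4$ time units of the period, and returns to $0$ in the last $Y^4$.

The offsets have energy at most $16\rho Y^6$ per period, which is $O(Y^{-3/2})$ per unit time. By the triangle inequality, the time average of $\mathbb E\sum_i|\dot\xi_i|^2$ still satisfies (15), with a larger $C$.

Consider a time $t$ with $\ell(t)=1$. If the period is good and $w_t\in Q$, then $\min_i|\xi_i(t)-w_t|$ is at most the sum of two terms:

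- The distance from $w_t$ to the pattern in its cell. Since $t-t_k\ge Y^4$, the law of $w_t-w_{t_k}$ modulo $\mathbb Z^2$ has density $1+o(1)$ uniformly. So this term has mean square at most $(1+o(1))c_H/\rho$.
- The displacement bound $\int_{t_k}^t\sup_x|v_s|\,ds$. By Lemma 4.4(c), its $L^2$ norm is at most $C_\eta/Y=o(\rho^{-1/2})$.

We have $\mathbb P(w_t\notin Q)\le4e^{-Y^2/2}$, and the times with $\ell(t)<1$ form a fraction $2Y^{-4}$ of each period. In all the exceptional cases we use $\delta_t\le2Y$. So the time average of $\mathbb E\delta_t$ is at most $(1+o(1))c_H/\rho$. Moreover,
$$\frac{c_H}\rho+\frac{4\pi\rho}Y=(1+o(1))\frac\kappa{\sqrt Y}.$$
An incomplete last period is negligible, since $T_0/Y^8\to\infty$.

For the last term of (14), estimates (7) and (15) give $\mathbb E|y_i-z|^2\le CS$ and $\mathbb E|\dot y_i-\dot z|^2\le CY/S$. Integrating the derivative of $|y_i-z|^2$, we obtain
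$$\mathbb E\sup_{t\le T_0}|y_i-z|^2\le CS+CT_0\sqrt Y.$$
Also $\mathbb E\sup_{t\le T_0}|z_t|^2\le CT_0$ and $|\xi_i-y_i|\le\sqrt2$. The last term of (14) therefore has mean at most $C_\eta n_1T_0\sqrt Y/S\le C_\eta T_0/Y$, which is $o(T_0/\sqrt Y)$.

This proves (14) on average over the negative-time path of $w$ and the initial markers. These data are independent of $(w_t)_{t\ge0}$. Fix a value of them for which the conditional expectation satisfies the same bound. ∎

#### 4.3.5 The risk-sensitive upper bound

The following proposition completes the proof of Theorem 3.1.

**Proposition 4.6.** *For $d=2$, $\limsup_{N\to\infty}J(\theta,n)\sqrt{\ln N}\le\kappa$.*

*Proof.* Take $Y=\lfloor\ln N-27\ln\ln N\rfloor$. Then $Y\sim\ln N$ and $S\le N/Y^7$. For large $N$ we have $n_1+1\le n$, and $\theta S\le Y^{-7}$.

One pursuer acts as a guard. In each coordinate it follows Lemma 2.1 with $L=\sqrt Y$ and $\vartheta=3\theta\le1/2$. Its squared distance to the evader never exceeds $2Y$. Its energy $G_T$ up to time $T$ satisfies $\mathcal R_{3\theta}(G_T)\le\pi^2T/Y$.

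Another $n_1$ pursuers work in blocks of length $T_0$. Within a block, measure time from its start, and apply Lemma 4.5 to the increments of $w$ in that block. Let $\zeta$ be the first time at which $\int_0^t\sum_i|\dot\xi_i|^2$ reaches $T_0Y^2$, or $T_0-S$ if that is earlier. Define closed loops
$$\hat\xi_i(t)=\ell_0(t)\,\xi_i(t\wedge\zeta),$$
where $\ell_0$ rises linearly from $0$ to $1$ on $[0,S]$, and returns to $0$ on $[T_0-S,T_0]$. Then
$$\int_0^{T_0}\sum_i|\dot{\hat\xi}_i|^2dt\le(1+\eta)\int_0^\zeta\sum_i|\dot\xi_i|^2dt+\frac4{\eta S}\sum_i\sup_{t\le\zeta}|\xi_i|^2.\tag{16}$$

Put $\hat\delta_t=\delta_t$ for $S\le t\le\zeta$, and $\hat\delta_t=2Y$ otherwise. Let
$$K=\int_0^{T_0}\Big(\hat\delta_t+\sum_i|\dot{\hat\xi}_i|^2\Big)dt.$$
Markov's inequality gives $\mathbb P(\zeta<T_0-S)\le\gamma/Y^2$. By (14) and (16),
$$\mathbb EK\le(1+\eta)\gamma T_0+2Y(2S+\gamma T_0/Y^2)=(1+\eta+o(1))\gamma T_0.$$

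The variable $K$ is also bounded. Indeed, (14) implies $\sum_i|\xi_i(0)|^2\le ST_0$, so the definition of $\zeta$ gives
$$\sum_i\sup_{t\le\zeta}|\xi_i|^2\le2ST_0+2T_0^2Y^2.$$
By (16), $K\le C_\eta SY^6$. Thus $\theta K\le C_\eta/Y$ almost surely, and
$$\mathcal R_{3\theta}\big((1+\eta)K\big)\le(1+\eta+o(1))\,\mathbb EK.\tag{17}$$

The actual positions of the pursuers are $p_i=\bar p+\hat\xi_i$. The base point $\bar p$ stays at $0$ during block $0$. In block $j\ge1$, it moves linearly from $w_{(j-1)T_0}$ to $w_{jT_0}$ during the first $S$ time units, and then rests. The paths $p_i$ are absolutely continuous and adapted. Counting the guard, the squared distance to the nearest pursuer is at most $\hat\delta_t$. Therefore
$$\mathcal C_{kT_0}\le(1+\eta)\sum_{j=0}^{k-1}K_j+\sum_{j=1}^{k-1}L_j+G_{kT_0},\qquad L_j=\frac{2n_1}{\eta S}\,|w_{jT_0}-w_{(j-1)T_0}|^2.$$

The $K_j$ are independent copies of $K$. The $L_j$ are independent exponential variables with mean at most $C_\eta T_0Y^{-3/2}$. Since $\theta T_0\to0$, we have $\mathcal R_{3\theta}(L_j)\le2\,\mathbb EL_j$.

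Hölder's inequality gives $\mathcal R_\theta(X_1+X_2+X_3)\le\sum_i\mathcal R_{3\theta}(X_i)$, and $\mathcal R_{3\theta}$ is additive over independent summands. Using (17) and the monotonicity of $\mathcal C_T$ in $T$, we conclude that
$$J(\theta,n)\le(1+\eta+o(1))^2\gamma+C_\eta Y^{-3/2}+\pi^2/Y.$$
Let $N\to\infty$, and then $\eta\to0$. ∎

## 5. CONCLUSION

When only the nearest pursuer counts, a large risk-neutral team with perfect information can drive the cost of tracking a Brownian evader to zero in one and two dimensions, and in no higher dimension. Risk aversion limits the useful size of the team to about $1/\theta$. This holds up to a constant factor in the cost on the line, and to leading order in the plane.

Several points remain open. We have not found the sharp constant on the line. We do not know whether a second risk-neutral pursuer helps at all when $3\le d\le21$. The planar strategy is an asymptotic construction and needs very large teams, so it says little about small ones. It would also be of interest to restore the pursuer noise and the imperfect measurements of [1].

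## References

[1] J. Le Ny and E. Feron, "Performance evaluation of a multi-agent risk-sensitive tracking system," arXiv:0707.3852, 2007.

[2] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Automatic Control*, vol. 18, 1973.

[3] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed., Springer, 1972.

[4] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[5] J. Cortés, S. Martínez, T. Karatas and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, 2004.

[6] D. J. Bertsimas and G. van Ryzin, "Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles," *Operations Research*, vol. 41, 1993.

[7] S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat and S. Seddighin, "Stochastic k-server: How should Uber work?," *Proc. ICALP*, 2017.

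[8] M. Bramson and D. Griffeath, "Capture problems for coupled random walks," in *Random Walks, Brownian Motion, and Interacting Particle Systems*, Birkhäuser, 1991.

[9] H. L. Kwa, J. Philippot and R. Bouffanais, "Effect of swarm density on collective tracking performance," arXiv:2301.10692, 2023.

[10] O. B. Iskender, "Convex pursuit-evasion games for spacecraft proximity operations on circular and elliptical orbits," arXiv:2609.14337, 2026.

[11] C. J. Holland, "A new energy characterization of the smallest eigenvalue of the Schrödinger equation," *Comm. Pure Appl. Math.*, vol. 30, 1977.

[12] B. Simon, "The bound state of weakly coupled Schrödinger operators in one and two dimensions," *Annals of Physics*, vol. 97, 1976.

[13] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numerische Mathematik*, vol. 84, 2000.

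[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[15] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.
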